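# Sharp orders of time discretization for parabolic optimal control problems with convex control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear quadratic control of the heat equation by a time-dependent control with values in an arbitrary closed convex set $U\subset\mathbb R^D$. The data are regular and adjacent time steps have bounded ratio. For a box, and under a condition on the active set, Springer and Vexler obtained almost third order from piecewise linear discontinuous Galerkin time stepping, variational discretization and post-processing. We show that moving the reconstruction into the discrete state equation gives third order for every $U$, with no condition on the active set. This order is optimal: for one compact $U\subset\mathbb R^3$, projected piecewise polynomials of any fixed degree cannot exceed it on any meshes. We then determine how the original method depends on $U$. For compact $U$ and an injective control operator, its reconstructed adjoint satisfies a third order estimate uniformly in the data and the mesh if and only if $U$ is a polytope. For a Euclidean ball the order of the control can drop to two. In the mean over a $2D$-parameter family of problems with a common optimal state, the order is three for semialgebraic $U$ and at least $5/2$ for every $U$. The exponent $5/2$ is sharp.

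**Keywords** optimal control · heat equation · convex constraints · discontinuous Galerkin time stepping · post-processing · lower error bounds

**Mathematics Subject Classification** 49M25 · 49J20 · 65M15 · 65M60 · 52A20

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a convex polygonal or polyhedral domain, let $I=(0,T)$, and let $U\subset\mathbb R^D$ be nonempty, closed and convex. We consider the minimization of

$$J(q,u)=\frac12\int_0^T\!\!\int_\Omega(u-u_d)^2\,dx\,dt+\frac\alpha2\int_0^T|q-q_d|^2\,dt \tag{1a}$$

subject to

$$\partial_tu-\Delta u=f+Gq\ \text{ in }I\times\Omega,\qquad u=0\ \text{ on }I\times\partial\Omega,\qquad u(0)=u_0, \tag{1b}$$

$$q(t)\in U\quad\text{for almost all }t\in I. \tag{1c}$$

Here $\alpha>0$, the operator $G:\mathbb R^D\to H^1_0(\Omega)$ is linear, and the reference control $q_d$ is an affine function of $t$. We ask which order of convergence in time the constraint (1c) permits, and how the answer depends on $U$.

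For boxes, first order estimates are proved in [12] and second order estimates in [13, 1]. For ordinary differential equations with convex constraints, [2] gives second order when the derivative of the optimal control has bounded variation. Our starting point is the paper [15] of Springer and Vexler. They combine the variational discretization of Hinze [5] with post-processing in the spirit of Meyer and Rösch [14], based on the Radau reconstruction [9] of a piecewise linear adjoint. For a box and $q_d=0$ they obtain the rate $k^3|\log k|^{1/2}$ in the step size $k$, provided that the steps on which the active set changes have total length $O(k)$.

For a general convex set the projection onto $U$ is merely Lipschitz continuous, and the time interval need not split into a few smooth arcs. Under the regularity and mesh assumptions of [15], and without their condition on the active set, we prove the following.

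1. A change in the right-hand side of the piecewise linear scheme gives order three for every $U$ (Theorem 1). Higher polynomial degrees and adapted meshes cannot improve this order in general (Theorem 4).
2. The unmodified method of [15] has order three, without a logarithm, for every polyhedron. For compact $U$ and injective $G$, the validity of the corresponding adjoint estimate for all data and meshes characterizes polytopes (Theorem 2).
3. For the Euclidean ball, $D\ge2$ and injective $G$, there are data, smooth in time, for which the post-processed control has order exactly two (Theorem 5).
4. Every problem belongs to a $2D$-parameter family over which the mean error of the unmodified method is $O(k^{5/2})$, and $O(k^3)$ if $U$ is semialgebraic (Theorem 3). The exponent $5/2$ is attained for a planar set (Theorem 6). In this family $q_d$ varies and $f$ is adjusted so that the optimal state stays fixed.

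The last three results have a common origin. The leading error of the discrete adjoint oscillates with mean zero on each step, see [15, 10]. Post-processing removes the oscillation, but not the mean value that it acquires when it passes through the projection onto $U$. Lemma 6 makes this precise.

Two ideas are borrowed from other fields. Testing a right-hand side with reconstructed functions is known from Linke's work on incompressible flow [8]. The gain from averaging over translations is modelled on Kendall's lattice point theorem [6].

Sections 2 and 3 describe the problem and the two schemes. The spatial variable is not discretized. Section 4 treats a fixed control, and Section 5 contains the error analysis. Section 6 gives the examples that establish sharpness.

## 2 Problem formulation and regularity results

Put $H=L^2(\Omega)$, $V=H^1_0(\Omega)$ and $Q=L^2(I,\mathbb R^D)$. We write $(\cdot,\cdot)_I$, $\|\cdot\|_I$ for the inner product and norm of $L^2(I,H)$, and $\langle\cdot,\cdot\rangle_I$, $|\cdot|_I$ for those of $Q$. The Euclidean projection onto $U$ is denoted by $P$.

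Let $Sg$ be the solution of the heat equation with right-hand side $g$ and zero initial value. The adjoint $S^*$ solves the backward equation. Both operators map $L^2(I,H)$ boundedly into
$$H^1(I,H)\cap L^2(I,H^2(\Omega)\cap V)\hookrightarrow C(\bar I,V),$$
and the same regularity holds with initial or terminal values in $V$ [15, Lemma 1]. The function $\partial_tS^*Sg$ solves the backward equation with right-hand side $\partial_tSg$ and terminal value $-(Sg)(T)$. Hence

$$\|\partial_t^2S^*Sg\|_I\le C\|g\|_I. \tag{2}$$

Problem (1) has a unique solution $(\bar q,\bar u)$, characterized by (1b) and

$$\bar z=S^*(\bar u-u_d),\qquad w=q_d-\alpha^{-1}G^*\bar z,\qquad \bar q=P(w). \tag{3}$$

We introduce
$$K=\alpha^{-1}G^*S^*SG,\qquad |b|_*=\Big|\,t\mapsto\int_0^tb(s)\,ds\,\Big|_I .$$
The operator $K$ is self-adjoint and positive semidefinite on $Q$, and bounded from $Q$ to $H^1(I,\mathbb R^D)$. Since $G^*S^*Sg$ vanishes at $T$, integration by parts in $\langle b,G^*S^*Sg\rangle_I$ gives

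$$\|S^*SGb\|_I\le C|b|_* . \tag{4}$$

**Assumption 1** The data satisfy

- $u_0\in V$ and $\Delta u_0\in V$,
- $f\in H^1(I,H)\cap C(\bar I,V)$,
- $u_d\in H^2(I,H)\cap H^1(I,H^2(\Omega)\cap V)$ and $\Delta u_d(T)\in V$.

**Lemma 1** *Under Assumption 1 we have $\bar q\in H^1(I,\mathbb R^D)$ and*
$$N:=\|\partial_t^2\bar u\|_I+\|\partial_t^2\bar z\|_I+\|\partial_t^3\bar z\|_I+\|\partial_t^2\Delta\bar z\|_I<\infty .$$
*In particular $\|w''\|_{H^1}\le CN$.*

*Proof* We follow [15, Lemma 2]. Since $w\in H^1$ and $P$ is Lipschitz continuous, $\bar q\in H^1$. The equations for $\partial_t\bar u$, $\partial_t\bar z$ and $\partial_t^2\bar z$, taken in this order, then have right-hand sides in $L^2(I,H)$. Their initial or terminal values are
$$\Delta u_0+(f+G\bar q)(0),\qquad (u_d-\bar u)(T),\qquad(\partial_tu_d-\Delta u_d-f-G\bar q)(T),$$
and these lie in $V$. □

**Lemma 2** *Let $L$ be a bounded positive semidefinite operator on $Q$. If $x+LP(x)=h$ and $x'+LP(x')=h'$, then $|P(x)-P(x')|_I\le|h-h'|_I$.*

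*Proof* Put $d=P(x)-P(x')$. Projections are firmly nonexpansive, so
$$|d|_I^2\le\langle x-x',d\rangle_I=\langle h-h',d\rangle_I-\langle Ld,d\rangle_I\le|h-h'|_I|d|_I.\qquad\square$$

The lower bounds rely on the next lemma.

**Lemma 3** *Let $G$ be injective.*

*(a) Every $w\in H^3(I,\mathbb R^D)$ occurs in (3) for data that satisfy Assumption 1, with $q_d=w(T)$ and $N\le C\|w''\|_{H^1}$. The value of $N$ does not depend on $U$.*

*(b) There are an interval $I_*=[t_*-\delta,t_*+\delta]\subset I$ with $0<\delta\le\frac14$ and functions $\psi_1,\dots,\psi_D\in Q$ vanishing on $I_*$, such that $\varphi_i=K\psi_i$ satisfies $|\varphi_i-e_i|\le\frac1{4D}$ on $I_*$. Here $e_i$ are the unit vectors. Moreover, $K$ has dense range.*

*Proof* (a) Since $G^*$ is onto, it has a right inverse $Z$ with values in the span of finitely many Dirichlet eigenfunctions. Take
$$\bar z=\alpha Z(w(T)-w),\qquad \bar u=0,\qquad u_0=0,\qquad f=-GP(w),\qquad u_d=\partial_t\bar z+\Delta\bar z .$$

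(b) The identity $\alpha\langle Kq,q\rangle_I=\|SGq\|_I^2$ shows that $K$ is injective. Being self-adjoint, it has dense range. Choose $K\psi_i$ so close to $e_i$ in $Q$ that $|K\psi_i(t_*)-e_i|<\frac1{8D}$ for all $i$ at some $t_*\in I$. Now set $\psi_i$ to zero on a sufficiently short interval around $t_*$, and use the continuity of $K:Q\to C(\bar I,\mathbb R^D)$. □

## 3 Discretization of the optimal control problem

### 3.1 Semidiscretization in time

Let $0=t_0<\dots<t_M=T$ with $M\ge2$. Put $I_m=(t_{m-1},t_m]$, $k_m=|I_m|$ and $k=\max_mk_m$. On $I_m$ we use the local coordinate $\theta=(t-t_{m-1})/k_m$.

**Assumption 2** For a fixed $\kappa\ge2$ and all $m\ge2$ we have $\kappa^{-1}\le k_m/k_{m-1}\le\kappa$.

Assumptions 1 and 2 are in force from now on. Unless stated otherwise, constants depend only on $\Omega,T,D,G,\alpha,\kappa$.

Let $X_k$ be the space of $V$-valued functions that are affine on each $I_m$. With one-sided limits $v_m^\pm$ at $t_m$ and jumps $[v]_m=v_m^+-v_m^-$, the dG(1) bilinear form is
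$$B(u,v)=\sum_{m=1}^M(\partial_tu,v)_{I_m}+(\nabla u,\nabla v)_I+\sum_{m=1}^{M-1}([u]_m,v_m^+)+(u_0^+,v_0^+).$$
Define $S_kg\in X_k$ by $B(S_kg,v)=(g,v)_I$ for all $v\in X_k$. Then $B(v,S_k^*g)=(v,g)_I$ for all $v\in X_k$. We put $K_k=\alpha^{-1}G^*S_k^*S_kG$.

Three operators act on the time variable only.

1. For continuous $v$, the function $\pi_kv$ is the affine interpolant on each $I_m$ at the Radau points $\theta=0$ and $\theta=\frac23$.
2. For piecewise affine $v$, the function $R_kv$ is the quadratic polynomial on $I_m$ that agrees with $v|_{I_m}$ at these two points and equals $v_m^+$ at $t_m$. We set $v_M^+=0$.
3. The reconstruction $\tilde\pi_kv$ of [15] equals $R_kv$ on $I_1,\dots,I_{M-1}$. On $I_M$ it is the continuation of the polynomial on $I_{M-1}$.

By scaling and Assumption 2, $R_k$ and $\tilde\pi_k$ are uniformly $L^2$ bounded on piecewise affine functions. The Bramble–Hilbert lemma gives

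$$\|v-\pi_kv\|_I\le Ck^j\|\partial_t^jv\|_I\ \ (j=1,2),\qquad \|v-\tilde\pi_k\pi_kv\|_I\le Ck^j\|\partial_t^jv\|_I\ \ (j=1,2,3). \tag{5}$$

If $v(T)=0$, the second estimate also holds for $R_k$.

The interpolation error is governed by
$$\rho(\theta)=\tfrac12\theta\big(\tfrac23-\theta\big),\qquad\int_0^1\rho\,d\theta=0 .$$
For $w\in C^3$ the error $\eta=\pi_kw-w$ equals $k_m^2\rho(\theta)w''+O(k^3)$ on $I_m$, with no remainder if $w$ is quadratic. For $w\in H^3$ we have

$$\sup_{I_m}|\eta|\le k_m^2\sup_{I_m}|w''|,\qquad\Big|\int_{I_m}\eta\,dt\Big|\le Ck_m^3\int_{I_m}|w'''|\,dt . \tag{6}$$

### 3.2 Two variational discretizations of the control

Both schemes minimize $J$ over all controls satisfying (1c).

In the **post-processed scheme** of [15], the state $u_k(q)\in X_k$ solves
$$B(u_k(q),v)=(f+Gq,v)_I+(u_0,v_0^+)\quad\forall v\in X_k,$$
and the adjoint is $z_k(q)=S_k^*(u_k(q)-u_d)$. With $\bar z_k=z_k(\bar q_k)$, the minimizer $\bar q_k$ and the post-processed control $\tilde q_k$ are given by
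$$w_k=q_d-\alpha^{-1}G^*\bar z_k,\qquad\bar q_k=P(w_k),\qquad\tilde q_k=P(\tilde\pi_kw_k).$$
We measure the error by
$$E_k=|\bar q-\tilde q_k|_I+\|\bar z-\tilde\pi_k\bar z_k\|_I .$$

In the **modified scheme**, the state $\hat u_k(q)\in X_k$ solves

$$B(\hat u_k(q),v)=(f,v)_I+(Gq,R_kv)_I+(u_0,v_0^+)\quad\forall v\in X_k. \tag{7}$$

This is a time stepping method with the same linear systems as before. Its load on $I_m$ involves $q$ on $I_{m-1}\cup I_m$ only. The discrete problem is strictly convex. With $\hat z_k(q)=S_k^*(\hat u_k(q)-u_d)$, its minimizer satisfies
$$\hat q_k=P(\hat w_k),\qquad\hat w_k=q_d-\alpha^{-1}G^*R_k\hat z_k(\hat q_k).$$

## 4 Error estimates for a fixed control

We quote two results on the linear equations. Neither involves the constraint, and their constants do not depend on $\alpha$.

**Lemma 4** *(a) For $j=1,2$ we have $\|(S-S_k)g\|_I\le Ck^j\|\partial_t^jSg\|_I$ whenever the right-hand side is finite. The same holds for $S^*$.*

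*(b) We have $\|\pi_k\bar z-z_k(\bar q)\|_I\le Ck^3N$.*

Part (a) is [11, Theorem 5.1 and its proof], where the error is bounded by a temporal projection error. Part (b) is the estimate for the second term of (35) in the proof of [15, Theorem 6].

By (a) and (2), the operators $S_k-S$ and $(S_k-S)^*S$ have norms $O(k)$ and $O(k^2)$. The identity
$$S_k^*S_k-S^*S=(S_k-S)^*(S_k-S)+(S_k-S)^*S+\big((S_k-S)^*S\big)^*$$
therefore gives

$$\|(S_k^*S_k-S^*S)g\|_I\le Ck^2\|g\|_I . \tag{8}$$

**Lemma 5** *With a constant independent of $\alpha$,*
$$\|\bar z-R_k\hat z_k(\bar q)\|_I\le Ck^3\big(N+|\partial_t\bar q|_I\big).$$

*Proof* By (5), Lemma 4(b) and the stability of $R_k$, it suffices to bound $\hat z_k(\bar q)-z_k(\bar q)=S_k^*\delta_k$, where $\delta_k=\hat u_k(\bar q)-u_k(\bar q)$. For $g\in L^2(I,H)$ put $v=S^*Sg$ and $v_k=S_k^*S_kg$. Then
$$(S_k^*\delta_k,g)_I=(\delta_k,S_kg)_I=B(\delta_k,v_k)=(G\bar q,R_kv_k-v_k)_I .$$
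On each $I_m$ the function $R_kv_k-v_k$ is a multiple of $\rho(\theta)$. We may thus subtract from $\bar q$ its mean values over the steps, and the last expression is at most $Ck|\partial_t\bar q|_I\|R_kv_k-v_k\|_I$. Since $v(T)=0$, the estimates (2), (5) and (8) yield
$$\|R_kv_k-v_k\|_I\le C\|v_k-\pi_kv\|_I+\|R_k\pi_kv-\pi_kv\|_I\le Ck^2\|g\|_I.\qquad\square$$

## 5 Error analysis for the constrained problem

### 5.1 Third order for every convex set

**Theorem 1** *Let Assumptions 1 and 2 hold. For every nonempty closed convex $U$, the modified scheme satisfies*
$$|\bar q-\hat q_k|_I\le C\alpha^{-1}k^3\big(N+|\partial_t\bar q|_I\big),$$
*where $C$ is independent of $U$, $\alpha$, the data and the mesh.*

*Proof* Testing (7) with $S_k^*g$ shows that the linear part of $q\mapsto\hat u_k(q)$ is the adjoint of $W=G^*R_kS_k^*$. With $L=\alpha^{-1}WW^*$ we obtain
$$\hat w_k+LP(\hat w_k)=w+LP(w)+\alpha^{-1}G^*\big(\bar z-R_k\hat z_k(\bar q)\big).$$
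Now apply Lemmas 2 and 5. □

*Remark 1* The proof uses only the boundedness of $G:\mathbb R^D\to H$. Hence $\mathbb R^D$ may be replaced by any Hilbert space, for instance by $L^2(\Omega)$ for distributed controls, provided that $N$ and $|\partial_t\bar q|_I$ are finite.

### 5.2 The defect of the post-processed scheme

Up to terms of third order, the error of the post-processed scheme is controlled by weak norms of
$$b_k(w)=P(\pi_kw)-P(w).$$

**Lemma 6** *With constants independent of $U$,*

$$E_k\le C|b_k(w)|_*+Ck^3N\le Ck^2N, \tag{9}$$

$$|Kb_k(w)|_I\le C\|\bar z-\tilde\pi_k\bar z_k\|_I+Ck^3N . \tag{10}$$

*Moreover, $y=K(\bar q-\bar q_k)$ satisfies*

$$\|y\|_{H^1}\le Ck^2N,\qquad|w_k-\pi_kw-y|_I+|\tilde\pi_kw_k-w-y|_I\le Ck^3N . \tag{11}$$

*Proof* Write $b=b_k(w)$ and $d=\bar q_k-P(\pi_kw)$. Then $\bar q_k-\bar q=b+d$ and $|b|_I\le Ck^2N$. Lemma 4(b) gives

$$w_k+K_kP(w_k)=\pi_kw+K_kP(w)+r,\qquad|r|_I\le Ck^3N . \tag{12}$$

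We apply Lemma 2 with $x=w_k$ and $x'=\pi_kw$. Together with (4) and (8), it yields
$$|d|_I\le|K_kb|_I+|r|_I\le C|b|_*+Ck^3N .$$
The same bound then holds for $\bar z_k-z_k(\bar q)=S_k^*S_kG(b+d)$. Estimate (9) follows from Lemma 4(b), (5), the stability of $\tilde\pi_k$ and the Lipschitz continuity of $P$.

We also have $|\bar q_k-\bar q|_I\le Ck^2N$, which bounds $\|y\|_{H^1}$. By (12) and (8), $w_k-\pi_kw-y$ is $O(k^3N)$ in $Q$. By (5) with $j=1$, so are $y-\pi_ky$ and $y-\tilde\pi_k\pi_ky$. Applying $\tilde\pi_k$ to $w_k-\pi_kw-\pi_ky$ proves (11).

Finally, (12) reads $K_kb=r-(w_k-\pi_kw)-K_kd$. By (11),
$$|d|_I\le|w_k-\pi_kw|_I\le|\tilde\pi_kw_k-w|_I+Ck^3N .$$
Since $\tilde\pi_kw_k-w=\alpha^{-1}G^*(\bar z-\tilde\pi_k\bar z_k)$, this and (8) give (10). □

### 5.3 A characterization of polytopes

**Theorem 2** *(a) If $U$ is a polyhedron, there is a constant $C_U$ such that $E_k\le C_Uk^3N$ for all data and meshes satisfying Assumptions 1 and 2.*

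*(b) Let $U$ be compact and $G$ injective. Suppose that*
$$\|\bar z-\tilde\pi_k\bar z_k\|_I\le Ck^3N$$
*holds with one constant for all such meshes and data, including all affine $q_d$. Then $U$ is a polytope.*

For part (a) we need a substitute for the active set condition of [15]. It allows many critical steps, but weights each of them with the local size of the second derivative. The proof is given in the appendix.

**Lemma 7** *Let $g\in H^3(I)$, $\mu_m=\max_{\bar I_m}|g''|$ and $\mathcal K=\{m:\min_{\bar I_m}|g|\le k^2\mu_m\}$. With an absolute constant $C$,*
$$\sum_{m\in\mathcal K}k_m\mu_m\le Ck\big(\|g''\|_{L^\infty}+\|g'''\|_{L^1}\big).$$

*Proof of Theorem 2(a)* Constants may depend on $U$. The map $P$ is affine on the sum of each face of $U$ and its normal cone. Hence there are finitely many distinct hyperplanes $\{\nu_i\cdot x=c_i\}$ such that $P$ is affine on each cell of their arrangement. By continuity, the Jacobians on two cells adjacent across the $i$-th hyperplane differ by a matrix of the form $a\nu_i^{\mathsf T}$.

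Let $\eta=\pi_kw-w$. Call $i$ *critical for $m$* if the $i$-th hyperplane meets the connected set
$$\{w(t)+\lambda\eta(t):t\in I_m,\ 0\le\lambda\le1\}.$$
This set lies in one open convex cell $O$ of the arrangement of the noncritical hyperplanes. Let $A_m$ be one of the Jacobians of $P$ in $O$. Every other Jacobian in $O$ differs from $A_m$ by a sum of terms $a_i\nu_i^{\mathsf T}$ with $i$ critical and $|a_i|\le C$. Integrating along generic segments and using continuity, we obtain
$$|P(x')-P(x)-A_m(x'-x)|\le C\sum_{i\text{ critical}}|\nu_i\cdot(x'-x)|\qquad(x,x'\in O).$$

Put $g_i=\nu_i\cdot w-c_i$. By (6),
$$\Big|\int_{I_m}b_k(w)\,dt\Big|\le Ck^3\int_{I_m}|w'''|\,dt+Ck^2\sum_{i\text{ critical}}k_m\max_{\bar I_m}|g_i''| .$$
If $i$ is critical for $m$, then $g_i(t)=-\lambda(\pi_kg_i-g_i)(t)$ for some $t\in I_m$ and $\lambda\in[0,1]$. Thus $m$ belongs to the set $\mathcal K$ of Lemma 7 for $g_i$, and summation gives
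$$\sum_m\Big|\int_{I_m}b_k(w)\,dt\Big|\le Ck^3\|w''\|_{H^1}.$$
By (6), the integral of $b_k(w)$ over part of one step obeys the same bound. Hence $|b_k(w)|_*\le Ck^3N$, and (9) completes the proof. □

*Proof of Theorem 2(b)* By Lemma 3(a) and (10), the hypothesis implies

$$|Kb_k(w)|_I\le Ck^3|w''|\quad\text{for all quadratic polynomials }w\text{ and all admissible meshes.} \tag{13}$$

Call a line *regular* if $P$ is differentiable at almost all of its points. By the theorems of Rademacher and Fubini, almost every line with a given direction is regular. We write $P'$ for the Jacobian.

*Step 1: The essential variation of $P'$ on regular lines is uniformly bounded.* Let $x+t\xi$ parametrize a regular line and put $g(t)=P'(x+t\xi)$. Insert $w=x+t\xi+\frac12\varepsilon t^2e_l$ in (13), test with $\psi_i$ from Lemma 3(b), divide by $\varepsilon$, and let $\varepsilon\to0$. Dominated convergence gives
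$$\Big|\sum_mk_m^2\int_{I_m}\rho(\theta)\,\varphi_i\cdot ge_l\,dt\Big|\le Ck^3 .$$

We apply this to a uniform mesh and to the mesh obtained by bisecting an arbitrary collection $\mathcal M$ of its steps inside $I_*$. Put $\Theta(\theta)=\rho(\theta)-\frac14\rho(2\theta\bmod1)$ on $(0,1)$ and $\Theta=0$ elsewhere. Subtracting the two sums gives
$$\Big|\sum_{m\in\mathcal M}\int_{I_m}\Theta(\theta)\,\varphi_i\cdot ge_l\,dt\Big|\le Ck .$$
Choosing $\mathcal M$ according to the signs of the terms, we may move the absolute value inside the sum. Replacing $\varphi_i$ by $\varphi_i(t_m)$ on $I_m$ costs at most $Ck\|\varphi_i'\|_{L^1}$. The matrix with rows $\varphi_i(t_m)$ is within $\frac14$ of the identity. Therefore
$$\sum_{I_m\subset I_*}\Big|\int_{I_m}\Theta(\theta)g\,dt\Big|\le Ck ,$$
and the same holds for every shift $g(\cdot+\tau)$.

The primitive $\omega(\theta)=\int_0^\theta\Theta$ is supported in $[0,1]$ and has integral $7/576\neq0$. Put
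$$g_k(s)=\frac1k\int\omega\Big(\frac{t-s}k\Big)g(t)\,dt .$$
Integrating the last inequality over $\tau\in(0,k)$ shows that $|g_k'|$ has bounded integral over the union of the steps inside $I_*$. As $g_k\to\frac7{576}g$ in $L^1(I_*)$, the essential variation of $g$ on $I_*$ is at most a constant $C_0$ independent of $x$ and $\xi$. Any segment of the line can be parametrized over $I_*$, so the bound $C_0$ holds on the whole line.

*Step 2: $P'$ is an orthogonal projection almost everywhere.* On a regular line put
$$\gamma(s)=P(x+s\xi),\qquad n(s)=x+s\xi-\gamma(s).$$
By Step 1, $\gamma'$ has a representative of bounded variation. At almost every point this representative is differentiable, and there $\gamma$ has a second order Taylor expansion. We claim that $\gamma''\cdot n=0$ at all such points.

Suppose this fails, say at $s=0$. Take a uniform mesh and
$$w_\varepsilon(t)=\gamma(0)+\varepsilon t\gamma'(0)+\tfrac12\varepsilon^2t^2\gamma''(0).$$
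As $\varepsilon\to0$ we have $w_\varepsilon(t)=\gamma(\varepsilon t)+o(\varepsilon^2)$. In particular $P(w_\varepsilon)=w_\varepsilon+o(\varepsilon^2)$. Furthermore $\pi_kw_\varepsilon-w_\varepsilon=\varepsilon^2k^2\rho(\theta)\gamma''(0)$. Since $n(\varepsilon t)$ is an outer normal of $U$ at $\gamma(\varepsilon t)$,
$$\operatorname{dist}(\pi_kw_\varepsilon(t),U)\ge\varepsilon^2k^2\Big(\rho(\theta)\,\frac{\gamma''(0)\cdot n(0)}{|n(0)|}\Big)_+-o(\varepsilon^2).$$

Let $U$ contain the ball of radius $r>0$ about a point $p$, relative to the affine hull of $U$. For $v$ in this hull, the variational inequality for $P(v)$ gives
$$(P(v)-v)\cdot(p-P(v))\ge r\operatorname{dist}(v,U).$$
For $v$ near $\gamma(0)$ we may replace $p-P(v)$ by $e=p-\gamma(0)$ if we replace $r$ by $r/2$. This applies to $v=\pi_kw_\varepsilon(t)$. Since $\pi_kw_\varepsilon-w_\varepsilon$ has mean zero and $\rho$ takes both signs, we find
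$$\langle b_k(w_\varepsilon),e\rangle_I\ge c\,\varepsilon^2k^2\qquad\text{for }\varepsilon\le\varepsilon_0(k),$$
with $c>0$ independent of $k$. We also have $|b_k(w_\varepsilon)|_I\le C\varepsilon^2k^2$. As $K$ has dense range, the lower bound persists, with $c/2$, when $e$ is replaced by a suitable fixed $K\psi$. For small $k$ this contradicts (13), and the claim is proved.

The function $s'\mapsto\gamma(s')\cdot n(s)$ is maximal at $s'=s$. Hence $\gamma'\cdot n=0$ almost everywhere. Differentiating this identity and using the claim gives $\gamma'\cdot(\xi-\gamma')=0$. Thus $\xi\cdot P'\xi=|P'\xi|^2$ almost everywhere in $\mathbb R^D$, first for a countable dense set of directions and then for all $\xi$. Since $P$ is a gradient, $P'$ is symmetric almost everywhere, and so $(P')^2=P'$.

*Step 3: $U$ is a polytope.* By Step 2, $\operatorname{tr}P'$ takes nonnegative integer values and vanishes only where $P'=0$. By Step 1, on almost every line the set $\{P'=0\}$ consists, up to a null set, of at most $n_0$ intervals, with $n_0$ fixed. Since $U$ is bounded, the divergence theorem on the ball $B_R$ gives
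$$\big|\{x\in B_1:P'(Rx)\ne0\}\big|\le R^{-D}\int_{B_R}\operatorname{div}P\,dx\le C/R .$$

The functions $\sigma_R(x)=\max_{p\in U}\big(p\cdot x-|p|^2/(2R)\big)$ have gradient $P(Rx)$ and converge uniformly to the support function $\sigma$ of $U$. Take $R=2^j$ and fix a direction. On almost every chord of $B_1$ with this direction, $\sigma_R$ is affine on at most $n_0$ intervals whose complement has length tending to zero. Passing to a subsequence along which the endpoints converge, we see that $\sigma$ has at most $n_0$ affine pieces on the chord. Another passage to the limit extends this to every chord.

The restriction of $\sigma$ to any two-dimensional subspace is therefore piecewise linear. In other words, every planar projection of $U$ is a polygon, possibly degenerate. This settles $D\le2$. For $D\ge3$ we use Klee's theorem [7]: a compact convex set all of whose two-dimensional projections are polygons is a polytope. □

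### 5.4 The mean error for arbitrary convex sets

Fix a problem (1) with solution (3). For $a=(a_0,a_1)\in\mathbb R^{2D}$ put

$$w^a=w+a_0+ta_1,\qquad q_d^a=q_d+a_0+ta_1,\qquad f^a=f+G\big(P(w)-P(w^a)\big). \tag{14}$$

The problem with data $q_d^a,f^a$ satisfies Assumption 1. Its optimal control is $\bar q^a=P(w^a)$, while $\bar u$, $\bar z$ and $N$ are unchanged. Let $\tilde q_k^a$ and $E_k(a)$ be its post-processed control and its error. We write $\mathbb E$ for the expectation over a standard Gaussian vector $a$.

**Theorem 3** *Let Assumptions 1 and 2 hold. For every nonempty closed convex $U$,*
$$\big(\mathbb E\,E_k(a)^2\big)^{1/2}\le Ck^{5/2}.$$
*If $U$ is semialgebraic, then $\mathbb E\,E_k(a)\le Ck^3$. The constants depend on the unperturbed problem and on $\kappa$.*

*Proof* By (9) and (6), it suffices to estimate $\int_0^{t_n}b_k(w^a)\,dt$ at the mesh points. The function $\eta=\pi_kw^a-w^a$ does not depend on $a$. Let $\eta^0$ be $\eta$ minus its mean values over the steps. By (6), for almost every $a$,
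$$\int_0^{t_n}b_k(w^a)\,dt=\int_0^1\!\!\int_0^{t_n}P'(w^a+\lambda\eta)\,\eta^0\,dt\,d\lambda+O(k^3).$$
Fix $\lambda$, an entry $F$ of $P'$, and a component $h$ of $\eta^0$. We set $F=0$ where $P$ is not differentiable. We must estimate
$$X_n=\int_0^{t_n}F(x_t)h(t)\,dt,\qquad x_t=c(t)+a_0+ta_1,\qquad c=w+\lambda\eta .$$
Here $|F|\le1$, $|h|\le Ck^2$, and $|c'|\le C$ on each step. The primitive of $h$ vanishes at the mesh points and is $O(k^3)$.

Put $\Gamma(t,s)=\mathbb E\,F(x_t)F(x_s)$. For $t\ne s$ the pair $(x_t,x_s)$ has the density
$$p_{t,s}(x,x')=(2\pi|t-s|)^{-D}e^{-|a|^2/2},$$
where $a$ is now the function of $(t,s,x,x')$ given by
$$a_1=\frac{x-c(t)-x'+c(s)}{t-s},\qquad a_0=x-c(t)-ta_1 .$$
At fixed $x,x'$ we have
$$\partial_ta_1=-\frac{c'(t)+a_1}{t-s},\quad\partial_sa_1=\frac{c'(s)+a_1}{t-s},\quad\partial_ta_0=-s\,\partial_ta_1,\quad\partial_sa_0=-t\,\partial_sa_1 .$$
It follows that $|\partial_t\partial_sp_{t,s}|\le C|t-s|^{-2}(1+|a|)^4p_{t,s}$. Hence $|\partial_t\partial_s\Gamma|\le C|t-s|^{-2}$ on the product of two different steps.

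Now split $\mathbb EX_n^2=\iint\Gamma(t,s)h(t)h(s)\,dt\,ds$ into such products. Pairs of steps at distance less than $k$ have total area $O(k)$ and contribute $O(k^5)$. On each remaining product we integrate by parts in both variables, which produces no boundary terms. These products contribute at most
$$Ck^6\iint_{|t-s|\ge k}|t-s|^{-2}\,dt\,ds\le Ck^5 .$$
This proves the first assertion.

If $U$ is semialgebraic, then so are $P$ and $F$. By the monotonicity and cell decomposition theorems [3, Chapter 3], $F$ has a uniformly bounded number of monotone pieces on lines parallel to the axes. Its variation on these lines is therefore uniformly bounded. We integrate first in $a_0$ and shift one coordinate at a time. This gives
$$\mathbb E|F(x_t)-F(x_{t_m})|\le C\,\mathbb E|x_t-x_{t_m}|\le Ck\qquad(t\in I_m).$$
Since $h$ has mean zero on each step, $\mathbb E\max_n|X_n|\le Ck^3$. □

**Corollary 1** *On the uniform meshes with $k=2^{-n}T$, we have $E_k(a)=o(k^{5/2}|\log k|)$ for almost every $a$.*

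*Proof* By Theorem 3, the series $\sum_nn^{-2}k^{-5}E_k(a)^2$ has finite expectation. □

## 6 Examples and lower bounds

### 6.1 Order three cannot be exceeded

**Theorem 4** *There is a problem (1) with compact $U\subset\mathbb R^3$, with $f=u_d=0$ and $q_d=0$, and with $u_0$ a multiple of a Dirichlet eigenfunction, that has the following property. For every $r$ there is $c_r>0$ such that*
$$|\bar q-P(v)|_I\ge c_rM^{-3}(\log M)^{-7}$$
*for all $v$ that are piecewise polynomial of degree at most $r$ on any partition of $I$ into $M\ge2$ intervals.*

*Proof* For $n\ge3$ put $\vartheta_n=1/\log n$ and $\ell_n=\vartheta_n-\vartheta_{n+1}\sim(n\log^2n)^{-1}$. Let $U_0$ be the closed convex hull of the points $p_n=(\sin\vartheta_n,\cos\vartheta_n)$. Let $\beta(s)$ be the first coordinate of the projection of $(s,2)$ onto $U_0$.

The values of $s$ for which $(s,2)$ projects onto the open edge $(p_{n+1},p_n)$ form an interval of length $(1+o(1))\ell_n$, on which $\beta'=1+o(1)$. Those for which it projects onto $p_n$ form an adjacent interval of length $(1+o(1))\ell_n$, on which $\beta'=0$. The common endpoint $s_n$ is positive and tends to zero.

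Let $\chi$ be a normalized eigenfunction of $-\Delta$ with eigenvalue $\lambda$, and let $\zeta$ solve
$$\zeta''=\lambda^2\zeta+\alpha^{-1}(\zeta+\beta(\zeta)),\qquad\zeta(T)=0,\quad\zeta'(T)=-1 .$$
With $L>\max_{\bar I}|\zeta|$, define
$$U=(U_0-(0,2))\times[-L,L],\qquad Gq=(q_1+q_3)\chi .$$
Then $\bar z=-\alpha\zeta\chi$, $\bar u=\alpha(\zeta'-\lambda\zeta)\chi$ and $w=(\zeta,0,\zeta)$ satisfy (1b) and (3) with $u_0=\bar u(0)$. In particular $\bar q_3=\zeta$.

For $n\ge n_1$, with $n_1$ large, define $\tau_n$ near $T$ by $\zeta(\tau_n)=s_n$. The intervals $T_n$ of length $\ell_n/2$ centred at $\tau_n$ are disjoint. On $T_n$ we have
$$\zeta'''=-\lambda^2-\alpha^{-1}(1+\mathbf 1_{t>\tau_n})+o(1).$$
Up to a cubic polynomial, $\zeta$ thus equals $-(t-\tau_n)_+^3/(6\alpha)+o(\ell_n^3)$ there. By scaling, its $L^2(T_n)$ distance from the polynomials of degree $\max(r,3)$ is at least $c_r\ell_n^{7/2}$, once $n_1=n_1(r)$ is large enough.

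The third component of $P(v)$ has at most $(2r+1)M$ polynomial pieces. Put $M'=(2r+1)M+n_1$. At least $M'$ of the intervals $T_n$ with $M'<n\le3M'$ contain no breakpoint. Summing the squared errors over them gives the lower bound $c_rM^{-6}(\log M)^{-14}$. □

### 6.2 The Euclidean ball

**Theorem 5** *Let $D\ge2$, let $U$ be the closed unit ball, and let $G$ be injective. There are data with $q_d=0$ such that the data and the optimal solution are $C^\infty$ in time and, on uniform meshes,*
$$\liminf_{k\to0}k^{-2}|\bar q-\tilde q_k|_I>0 .$$

*Proof* Take $I_*$, $\psi_1$ and $\varphi_1$ from Lemma 3(b). Choose a smooth curve $w$ in $U$ with $w(T)=0$ such that $\{|w|=1\}$ is a nondegenerate interval $I'\subset I_*$, on which $w'\ne0$ and $w\cdot\varphi_1>0$. Lemma 3(a) provides the data, and $\bar q=w$.

The directional derivative of $P$ at $w(t)$ is $\Pi_tv=v-(v\cdot w)_+w$ on $I'$, and the identity elsewhere. Suppose that $|\bar q-\tilde q_k|_I=o(k^2)$ along a subsequence. By (11) we may assume that $k^{-2}y$ converges uniformly to some $Y$. Then (11) and dominated convergence give $k^{-2}(\tilde q_k-\bar q)\to\Pi_tY$ in $Q$, so $\Pi_tY=0$. This means that $Y=0$ outside $I'$ and $Y=\sigma w$ on $I'$, with a function $\sigma\ge0$.

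In the same way, $k^{-2}(\bar q_k-\bar q)-\Pi_t(Y+\rho(\theta)w'')\to0$ in $Q$. Hence $k^{-2}(\bar q_k-\bar q)$ converges weakly to $\int_0^1\Pi_t(Y+\rho(\theta)w'')\,d\theta$. Since $w\cdot w''=-|w'|^2$ on $I'$, this limit equals $-\mu w$, where
$$\mu=\mathbf 1_{I'}\int_0^1\big(\rho(\theta)|w'|^2-\sigma\big)_+\,d\theta\ge0 .$$
The definition of $y$ gives $Y=K(\mu w)$. As $\psi_1$ vanishes on $I'$,
$$0=\langle Y,\psi_1\rangle_I=\int_{I'}\mu\,w\cdot\varphi_1\,dt .$$
Thus $\mu=0$, and consequently $Y=0$ and $\sigma=0$. But then $\mu=|w'|^2\int_0^1\rho_+\,d\theta>0$ on $I'$, a contradiction. □

By (9), the order in this example is exactly two.

### 6.3 The exponent 5/2 is sharp

**Theorem 6** *Let $D=2$ and let $G$ be injective. There are a compact convex set $U$, data satisfying Assumption 1, and $c>0$ with the following property. For almost every $a$ near zero, the problems (14) satisfy*
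$$|\bar q^a-\tilde q_k^a|_I\ge c\,k^{5/2}/|\log k|$$
*on the uniform meshes with $k=k(j):=2^{-3^j}T$, for all sufficiently large $j$.*

*Proof* *Step 1: A random set.* For each level $j\ge j_0$, place as many consecutive arcs of length $k(j)/4$ as possible on the part of the unit circle with angles in $(2^{-j},2^{1-j})$. Independently for each arc, with probability $\frac12$, remove from the closed unit disc the cap cut off by its chord. This leaves a compact convex set $U$.

Consider the sector over one arc, with opening $h$, unit bisector $\nu$ and unit tangent $\tau$. If the cap is kept, then $P$ agrees in this sector with the projection $P_0$ onto the disc. If it is removed, then $P=P_0+g$ there, where

$$g(x)=\cos\tfrac h2\;\nu+\max\big(-\sin\tfrac h2,\min(\sin\tfrac h2,x\cdot\tau)\big)\tau-\frac x{|x|}\qquad(|x|\ge1). \tag{15}$$

The function $g$ vanishes on the bounding rays, and we extend it by zero outside the sector. It satisfies $|g|\le h$, and inside the sector, for $|x|\ge1$,

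$$g'(x)=\big(\mathbf 1_{|x\cdot\tau|<\sin(h/2)}-|x|^{-1}\big)\tau\tau^{\mathsf T}+O(h). \tag{16}$$

*Step 2: The data.* Take $I_*$, $\psi=\psi_2$ and $\varphi=\varphi_2$ from Lemma 3(b). Let
$$w=r(t)(\cos\vartheta,\sin\vartheta),\qquad\vartheta=(t-t_*)+(t-t_*)^2 .$$
Here $0\le r\le2$ is smooth and supported in $I_*$, equals $2$ near $t_*$, and has $r'\ne0$ where $r=1$. The data are those of Lemma 3(a).

For large $j_0$ and small $a$, the curve $w^a$ has the following properties.

- It crosses the unit circle transversally, away from the sectors.
- Outside the disc of radius $\frac12$ it passes through the sectors once. During this passage its modulus, its angular velocity and $e_2\cdot w''$ are close to $2$, $1$ and $4$.
- Outside $I_*$ its modulus is at most $\frac14$.

Fix such an $a$, omit it from the notation, and let $k=k(j)$ with $j$ large. All constants below are uniform in the random choices.

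*Step 3: Reduction to a random sum.* Put
$$\Lambda(v)=\langle P(\pi_kw+v)-P(w+v),\varphi\rangle_I .$$
By (11) and the identity $\langle\bar q-\bar q_k,\varphi\rangle_I=\langle y,\psi\rangle_I$,
$$\Lambda(y)=\langle\bar q-\tilde q_k,\varphi\rangle_I-\langle y,\psi\rangle_I+O(k^3).$$
Outside $I_*$ the constraint is inactive, so $y=\tilde q_k-\bar q+O(k^3)$ in $L^2(I\setminus I_*)$. Hence $|\Lambda(y)|\le C|\bar q-\tilde q_k|_I+Ck^3$.

Next we show that $\Lambda(y)-\Lambda(0)=O(k^3)$. The caps of levels above $j$ change $P$ by at most $k(j+1)=T^{-2}k^3$ and may be ignored. Near the curve, the remaining projection has bounded second derivatives except on the unit circle and on $O(k^{-1})$ half-lines. The curve crosses all of these uniformly transversally. Both $\pi_kw-w$ and $y$ are uniformly $O(k^2)$.

The times at which $w$ is within $O(k^2)$ of an exceptional curve have total measure $O(k)$. There the integrand of $\Lambda(y)-\Lambda(0)$ is $O(k^2)$. At all other times it is a mixed second difference of size $O(k^4)$. We conclude that

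$$|\Lambda(0)|\le C|\bar q-\tilde q_k|_I+Ck^3 . \tag{17}$$

Condition on the choices at all levels other than $j$. By (15),
$$\Lambda(0)=\text{const}+\sum_i\epsilon_ic_i,\qquad c_i=\langle g_i(\pi_kw)-g_i(w),\varphi\rangle_I .$$
The sum runs over the arcs of level $j$, and the $\epsilon_i\in\{0,1\}$ are independent and uniform.

*Step 4: The coefficients.* The curve spends a time $L$ close to $k/4$ in each sector of level $j$. Hence at least $c\,2^{-j}/k$ of these time intervals contain no mesh point. Consider one of them. Let $t'$ be the time at which $w$ crosses the bisector, and put $R=|w(t')|$.

Up to errors $O(k^2)$ at the endpoints, $w$ lies in the sector for $|t-t'|<L/2$ and in the strip of (16) for $|t-t'|<L/(2R)$. We may linearize $g_i$ except on a set of times of measure $O(k^2)$, which contributes $O(k^4)$. Evaluating the smooth factors at $t'$, we get
$$c_i=k^2(\varphi\cdot\tau)(w''\cdot\tau)\Big(\int_{|t-t'|<\frac L{2R}}\rho\,dt-\frac1R\int_{|t-t'|<\frac L2}\rho\,dt\Big)+O(k^4).$$
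Here $\rho$ is a quadratic polynomial in $t-t'$ with leading coefficient $-1/(2k^2)$. Its constant and linear parts cancel. Therefore
$$c_i=\frac{L^3}{24}\big(R^{-1}-R^{-3}\big)(\varphi\cdot\tau)(w''\cdot\tau)+O(k^4)\ge c_0k^3$$
with a constant $c_0>0$.

*Step 5: Anticoncentration.* We use Erdős' form of the Littlewood–Offord lemma [4]: if $n$ of the coefficients are at least $c_0k^3$, then $\sum_i\epsilon_ic_i$ lies in a given half-open interval of length $c_0k^3$ with probability at most $n^{-1/2}$. With $n\ge c\,2^{-j}/k$ this gives
$$\mathbb P\big(|\Lambda(0)|\le3^{-j}k^{5/2}\big)\le C\,3^{-j}k^{-1/2}(2^{-j}/k)^{-1/2}=C\,3^{-j}2^{j/2}.$$
These probabilities are summable in $j$. By the Borel–Cantelli lemma, almost surely $|\Lambda(0)|>3^{-j}k^{5/2}$ for all large $j$. By Fubini's theorem, some realization of $U$ has this property for almost every small $a$. Since $3^j$ is comparable to $|\log k(j)|$, the assertion follows from (17). □

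## A Proof of Lemma 7

If $\min_{\bar I_m}|g''|\le\mu_m/2$, then $\mu_m\le2\int_{I_m}|g'''|\,dt$. These indices contribute at most $2k\|g'''\|_{L^1}$.

Group the remaining $m\in\mathcal K$ according to the dyadic number $\lambda\in2^{\mathbb Z}$ with $\lambda<\mu_m\le2\lambda$. Each such $\bar I_m$ lies in a component of $\{t\in\bar I:|g''(t)|>\lambda/2\}$ that contains a point with $|g''|>\lambda$. Let $n(\lambda)$ be the number of these components.

On one component, $g$ is convex or concave and has at most two intervals of monotonicity. On each of them, the set $\{|g|\le2\lambda k^2\}$ is an interval. Its length $L$ satisfies $\frac\lambda4L^2\le4\lambda k^2$, so $L\le4k$. Every closed step under consideration meets one of these two sets. The steps therefore have total length at most $12k$ per component, and the group belonging to $\lambda$ contributes at most $24k\lambda\,n(\lambda)$.

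A component other than $\bar I$ has an endpoint at which $|g''|=\lambda/2$. Within it, $|g''|$ runs through all values between $\lambda/2$ and $\lambda$. Consequently
$$\lambda\,n(\lambda)\le2\int_{\{\lambda/2<|g''|<\lambda\}}|g'''|\,dt+\lambda\,\mathbf 1_{\lambda<\|g''\|_{L^\infty}} .$$
The sum of the right-hand side over dyadic $\lambda$ is at most $2\|g'''\|_{L^1}+2\|g''\|_{L^\infty}$. □
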